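# Sharp statistical guarantees for $k$-degree neural networks with vector-valued activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent guarantee for scale-regularized $k$-degree networks allows activations that mix the coordinates of a layer. It asserts a squared prediction error of order $n^{-1/2}$, with logarithmic dependence on the number of parameters. We show that this rate fails in such generality, and that the true rates are governed by symmetry and smoothness. Suppose that each neuron has $r$ coordinates, that the activations commute with permutations of the neurons, and that they have $\alpha\in[1,2]$ derivatives. Put $m=\max\{4,r+2\}$. At every depth, and up to logarithms of the sample size and the width, the worst-case rate of scale regularization is $n^{-\alpha/m}$ and the minimax rate is $n^{-2\alpha/(2\alpha+m)}$.

*Keywords:* $k$-degree neural networks; scale regularization; permutation equivariance; metric entropy; Zolotarev distance

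*2020 Mathematics Subject Classification:* Primary 62G08; Secondary 62M45, 62C20

## 1. Introduction

Neural networks often have more parameters than observations. A useful statistical guarantee must therefore depend on the size of the weights, and only weakly on their number. Such guarantees are well understood when the activation treats each coordinate separately. Normalization, softmax and gating do not have this form. This raises the question of which properties of an activation make a wide network learnable.

We work with the regression model

$$y_i=g_*(x_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the inputs $x_i$ lie in the Euclidean unit ball of $\mathbb R^d$. The function $g_*$ is estimated by networks

$$g_\Theta(x)=W^Lf^L(\cdots W^1f^1(W^0x)\cdots).\tag{1.2}$$

Here $\Theta=(W^L,\dots,W^0)$, $W^l\in\mathbb R^{p_{l+1}\times p_l}$, $p_0=d$, $p_{L+1}=1$ and $f^l:\mathbb R^{p_l}\to\mathbb R^{p_l}$. The number of parameters is $P=\sum_lp_lp_{l+1}$. The network has *degree $k$* if $f^l(cz)=c^kf^l(z)$ for all $c\ge0$.

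Taheri, Xie and Lederer [14] introduced scale regularization. With the $\ell_1$-norm and arbitrary Lipschitz maps $f^l$, they obtained the rate $\sqrt{\log P}\,\log n/\sqrt n$. Chen, Kuang and Zhang [3] state the same rate for the Frobenius norm, which underlies weight decay, and for locally Lipschitz maps of degree $k>1$.

The other known results for Frobenius norms lie at two extremes. For coordinatewise activations, there are bounds of order $n^{-1/2}$ with little or no dependence on the width [4, 6, 8, 10]; see also [17]. For general Lipschitz maps, Daniely and Granot [4] showed that the sample complexity can be linear in the width. Magen and Shamir [8] showed that the width-free sample complexity at accuracy $\eta$ is then exponential in $\eta^{-2}$. To our knowledge, no sharp theory between these extremes was available.

**Motivation and definition of equivariant activations.** The neurons of a fully connected layer have no preferred order. The activations mentioned above respect this symmetry, although they mix coordinates.

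**Definition 1.1.** (*Equivariance.*) Let $p=rq$, and write $z\in\mathbb R^p$ as $(z_1,\dots,z_q)$, with *neurons* $z_j\in\mathbb R^r$. A map $f:\mathbb R^p\to\mathbb R^p$ is *$r$-equivariant* if $f(\pi z)=\pi f(z)$ for every permutation $\pi$ of the neurons.

Ordinary layers have $r=1$, and gated layers have $r=2$. For $r=p$ the condition is empty.

**Novelties and contributions.** Put $m=\max\{4,r+2\}$, and let $\alpha\in[1,2]$ be the smoothness of the activations.

(i) We prove that symmetry alone gives a polynomial rate with logarithmic dependence on the width. The Frobenius ball has entropy exponent $m/\alpha$ at every depth. Scale regularization therefore attains $n^{-\alpha/m}$, and least squares over a net attains $n^{-2\alpha/(2\alpha+m)}$.

(ii) We prove matching lower bounds for every $r$, $\alpha$, depth, and degree $k\ge\alpha$. For Lipschitz activations and $r\le2$, the two sharp rates are $n^{-1/4}$ and $n^{-1/3}$.

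(iii) It follows that no estimator attains the rate of [3] uniformly under the assumptions made there. Among the classes above, that rate holds up to logarithms exactly when $\alpha=2$ and $r\le2$.

The main tool is a freezing principle: an equivariant activation acts neuron by neuron once the empirical distribution of its neurons is known. We show that this distribution is needed only in Zolotarev's weak metric, where it is cheap to describe.

Section 2 presents the framework and the freezing principle. Section 3 gives the rates, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2. Framework and freezing principle

### 2.1. Scale regularization with equivariant activations

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B_R$ for the centered Euclidean ball of radius $R$. Let $\|g\|_n^2=n^{-1}\sum_i|g(x_i)|^2$ and $\operatorname{err}(g)=\|g-g_*\|_n$.

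The $l_\beta$-regularizers of [3] are $\|\Omega\|_F^\beta$, where $\|\Omega\|_F$ is the Euclidean norm of all the weights. They share one unit ball, which defines the class

$$\mathcal G=\{g_\Omega:\|\Omega\|_F\le1\}.$$

The scale-regularized estimator is $\hat\kappa\hat g$, where

$$(\hat\kappa,\hat g)\in\arg\min_{\kappa\ge0,\ g\in\mathcal G}\Big\{\frac1n\sum_{i=1}^n(y_i-\kappa g(x_i))^2+\lambda\kappa\Big\}.\tag{2.1}$$

Its effective noise is $Z_n=\sup_{g\in\mathcal G}|\frac2n\sum_i\epsilon_ig(x_i)|$. Comparing objective values, as in [14], gives

$$\operatorname{err}^2(\hat\kappa\hat g)+(\lambda-Z_n)\hat\kappa\le\operatorname{err}^2(\kappa g)+(\lambda+Z_n)\kappa\qquad(\kappa\ge0,\ g\in\mathcal G).\tag{2.2}$$

Fix $k\ge1$, $M\ge1$, $r\in\mathbb N$ and $\alpha\in[1,2]$.

**Assumption 2.1.** Each activation $f=f^l$ is $r$-equivariant, and $f(0)=0$. For all $R\ge1$ and $z,z'\in B_R$,

$$|f(z)-f(z')|\le MR^{k-1}|z-z'|.$$

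If $\alpha>1$, then $f$ is also differentiable and

$$\|Df(z)-Df(z')\|\le MR^{k-1}|z-z'|^{\alpha-1}.$$

Up to the value of $M$, the first inequality is the local Lipschitz condition of [3]. Our upper bounds do not require homogeneity.

Examples with $\alpha=2$ and $M$ independent of the width include the normalization $z/\sqrt{1+|z|^2}$, the softmax minus its value at zero, the radial map $|z|^{k-1}z$ for $k\ge2$, and the bilinear gate $(a,b)\mapsto(ab,0)$. Projection onto a closed, convex, permutation-invariant set containing zero is an example with $\alpha=1$.

Constants $C,c>0$ may depend on $k,M,r,\alpha,L$, and on $R$ or the noise parameter where these occur. They never depend on $n$, $d$ or the widths.

### 2.2. The freezing principle

For $\psi:\mathbb R^r\to\mathbb R^r$, write $\psi(z)=(\psi(z_1),\dots,\psi(z_q))$. Define

$$\zeta(z,z')=\sup\Big\{\sum_{j=1}^q\big(\Phi(z_j)-\Phi(z_j')\big):\ \nabla\Phi\text{ is 1-Lipschitz},\ |\nabla\Phi(0)|\le q^{-1/2}\Big\},$$

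where $\Phi:\mathbb R^r\to\mathbb R$. This is a version of Zolotarev's second-order distance. It ignores the order of the neurons.

**Proposition 2.1.** *Let $f$ satisfy Assumption 2.1, and let $R\ge1$. For every $z'\in B_R$ there is a $C$-Lipschitz map $\psi:\mathbb R^r\to\mathbb R^r$, with $|\psi(0)|\le Cq^{-1/2}$, such that*

$$|f(z)-\psi(z)|\le C\,\zeta(z,z')^{\alpha/2}\qquad\text{for all }z\in B_R.$$

## 3. Sharp rates for $l_\beta$-regularization

Let $N(\eta)$ be the smallest size of an $\eta$-net of $\mathcal G$ in $\|\cdot\|_n$. Put

$$m=\max\{4,r+2\},\qquad \ell_P=\log(16P)\,\log\log(16P).$$

**Theorem 3.1.** *Under Assumption 2.1, for all inputs in $B_1$ and all $\eta\in(0,1]$,*

$$\log N(\eta)\le C\,\ell_P\,\eta^{-m/\alpha}\log(2/\eta).$$

**Assumption 3.1.** The variables $\epsilon_i$ are independent and centered, and $\mathbb E\exp(\epsilon_i^2/K_1^2)\le2$ for some constant $K_1$.

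**Theorem 3.2.** *Let Assumptions 2.1 and 3.1 hold.*

(i) *Put $\lambda_n=C(\ell_P\log^3(2n)/n)^{\alpha/m}$. With probability at least $1-1/n$ we have $Z_n\le\lambda_n$. On this event, for every $\lambda\ge\lambda_n$,*

$$\operatorname{err}^2(\hat\kappa\hat g)\le\inf_{\kappa\ge0,\ g\in\mathcal G}\{\operatorname{err}^2(\kappa g)+2\lambda\kappa\}.$$

(ii) *If $g_*\in\mathcal G$, then the least-squares estimator $\tilde g$ over a suitable net of $\mathcal G$ satisfies, with probability at least $1-1/n$,*

$$\operatorname{err}^2(\tilde g)\le C\big(\ell_P\log(2n)/n\big)^{2\alpha/(2\alpha+m)}.$$

There is also a bound for $\operatorname{risk}(g)=\mathbb E(g(x)-y)^2$, where $(x,y)$ is a new observation.

**Corollary 3.1.** *Suppose in addition that the observations are i.i.d., that the noise is independent of the inputs, and that $g_*\in\kappa_*\mathcal G$. Take $\lambda=2\lambda_n$. With probability at least $1-2/n$,*

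$$\operatorname{risk}(\hat\kappa\hat g)\le\operatorname{risk}(g_*)+C(\kappa_*+\kappa_*^2)\lambda_n.$$

None of the three exponents in Theorems 3.1 and 3.2 can be improved. Call an architecture *admissible* if it has $L$ hidden layers and $P\le Cn^2$, and if its activations have degree $k$, vanish only at zero, and satisfy Assumption 2.1.

**Theorem 3.3.** *Let $k\ge\alpha$, let $M$ be sufficiently large in terms of $k$, and let the noise be standard Gaussian. Put $\gamma_n=c\,n^{-\alpha/m}(\log n)^{-\alpha}$. The following hold for all large $n$.*

(i) *There are an admissible architecture and inputs in $B_1$ such that*

$$\{0,\gamma_n\}^n\subseteq\{(g(x_1),\dots,g(x_n)):g\in\mathcal G\}.$$

(ii) *For this architecture and every $\lambda>0$, there are inputs in $B_1$ and $g_*\in\mathcal G$ such that, with probability at least $1/2$, every solution of (2.1) has $\operatorname{err}^2(\hat\kappa\hat g)\ge c\gamma_n$.*

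(iii) *There are an admissible architecture and inputs in $B_1$ such that every estimator $\tilde g$ satisfies*

$$\sup_{g_*\in\mathcal G}\mathbb P\Big(\operatorname{err}^2(\tilde g)\ge c\,n^{-2\alpha/(2\alpha+m)}(\log n)^{-2\alpha}\Big)\ge\frac12.$$

Up to logarithms, the worst-case rates are therefore as follows.

| Activations | Scale regularization | Minimax |
|---|---|---|
| $r\le2$, Lipschitz | $n^{-1/4}$ | $n^{-1/3}$ |
| $r\le2$, Lipschitz derivative | $n^{-1/2}$ | $n^{-1/2}$ |
| $r\le2$, general $\alpha$ | $n^{-\alpha/4}$ | $n^{-\alpha/(\alpha+2)}$ |
| $r\ge3$, general $\alpha$ | $n^{-\alpha/(r+2)}$ | $n^{-2\alpha/(2\alpha+r+2)}$ |

**Remark 3.1.** For $k>1$, admissible activations satisfy [3, Assumption 3.1]. When $\alpha=1$ their coordinates can also be made non-negative, since taking absolute values does not affect the construction. For these networks, [3, Corollary 3.1] would give an error $O(n^{-1/2}\log^{3/2}n)$. Already for $r=\alpha=1$, part (iii) gives a lower bound of order $n^{-1/3}\log^{-2}n$.

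Hence that corollary and [3, Theorem 3.1] fail, unless the unspecified threshold on $n$ is allowed to grow at least polynomially in $P$. Their proof ends by invoking [14], where the factor $\log P$ comes from the entropy of an $\ell_1$-ball. That estimate does not hold for a Euclidean ball.

**Remark 3.2.** The upper bounds extend to activations $\varphi_2\circ f\circ\varphi_1$, where $f$ satisfies Assumption 2.1 and $\varphi_1,\varphi_2$ are Lipschitz maps of $\mathbb R^r$ that fix zero and act neuron by neuron. In Section A.2, replace $\Psi$ by $\Psi\circ\varphi_1$ and $\psi_i$ by $\varphi_2\circ\psi_i\circ\varphi_1$, freezing $f$ at $\varphi_1(z'(i))$. For example, the ReLU combined with any $1$-equivariant normalization having $\alpha=2$ keeps the rate $n^{-1/2}$, up to logarithms.

## 4. Discussion

Logarithmic dependence on the width does not require a coordinatewise activation. Permutation symmetry suffices, and smoothness then determines the exponent.

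The two branches of $m=\max\{4,r+2\}$ have different causes. The exponent $4$ arises because moving a fraction $n^{-1/2}$ of the neurons changes the layer by about $n^{-1/4}$ in Euclidean norm. The exponent $r+2$ arises because, at resolution $\eta$, the activation can distinguish $\eta^{-r}$ groups of neurons, and each group can store $\eta^{-2}$ bits.

The lower bounds concern the worst activation in each class, and particular activations may do better. We have not optimized the logarithms or the dependence of the constants on $L$. Theorem 3.3(ii) does not cover tuning parameters adapted to the data. The rates for $r\ge3$ and $\alpha>2$ remain open.

## Appendix A. Proofs in Sections 2 and 3

### A.1. Proof of Proposition 2.1

For a $\Lambda$-Lipschitz map $\psi$ of $\mathbb R^r$ and any $z$, the triangle inequality gives

$$\sqrt q\,|\psi(0)|\le|\psi(z)|+\Lambda|z|.\tag{A.1}$$

Call $z$ and $z'$ *aligned* if $\langle z,z'\rangle\ge\langle\pi z,z'\rangle$ for all $\pi$. The inequality in the next lemma is a form of Rio's comparison of the Wasserstein and Zolotarev distances [11]; see [2] for higher dimensions.

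**Lemma A.1.** *Let $z,z'$ be aligned, and put $\mu=(z+z')/2$ and $h=(z-z')/2$. There is $\Phi:\mathbb R^r\to\mathbb R$ with 1-Lipschitz gradient such that $\nabla\Phi(\mu)=h$. If $z,z'\in B_R$ with $R\ge1$, then $|z-z'|^2\le8R\,\zeta(z,z')$.*

*Proof.* Alignment means that the pairs $(z_j',z_j)$ are cyclically monotone. By Rockafellar's theorem [12, Theorem 24.8], there is a closed proper convex function $u$ with $z_j\in\partial u(z_j')$ for all $j$. Thus $\operatorname{prox}_u(2\mu_j)=z_j'$.

The map $\operatorname{prox}_u$ is a gradient field, and $2\operatorname{prox}_u-I$ is 1-Lipschitz [9]. We may therefore take $\nabla\Phi(t)=t-\operatorname{prox}_u(2t)$.

Expansion at $\mu_j$ gives $\Phi(z_j)-\Phi(z_j')\ge2|h_j|^2-|h_j|^2$. By (A.1), $\sqrt q|\nabla\Phi(0)|\le2R$. Using $\Phi/(2R)$ as a test function yields $|h|^2\le2R\zeta(z,z')$. □

We now prove the proposition. If $q=1$, let $\psi$ be $f$ composed with the projection onto $B_R$. So let $q\ge2$.

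We will construct $\psi$ from $z'$ alone, with $\psi(z')=f(z')$. The bound on $\psi(0)$ then follows from (A.1). Both sides of the desired inequality are invariant under permutations of $z$, so it suffices to prove it when $z$ is aligned with $z'$. Put $\eta=\zeta(z,z')^{1/2}$. Then

$$|z-z'|\le C\eta,\qquad\eta\le C,\tag{A.2}$$

and we may assume $\eta>0$. Write $f_j=f(z')_j$ and $d_{jl}=|z_j'-z_l'|$.

Applying the Lipschitz condition to the transposition $(j\,l)$ gives $|f_j-f_l|\le Cd_{jl}$. If $\alpha=1$, let $\psi$ be a Lipschitz extension of $z_j'\mapsto f_j$. Then $|f(z)-\psi(z)|\le C|z-z'|\le C\eta$, as required. From now on let $\alpha>1$.

*Step 1: a smooth interpolant.* Let $J=Df(z')$, with $r\times r$ blocks $J_{jl}$. Equivariance gives $Df(\pi z')=\pi J\pi^{-1}$, so

$$\|\pi J\pi^{-1}-J\|\le C|\pi z'-z'|^{\alpha-1}.\tag{A.3}$$

Taking $\pi=(j\,l)$ shows that $J_{jj}-J_{ll}$, $J_{jl}-J_{lj}$, and $J_{ij}-J_{il}$ for $i\notin\{j,l\}$ all have norm at most $Cd_{jl}^{\alpha-1}$.

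Choose $j^*\ne j$ minimizing $d_{jj^*}$, and set $A_j=J_{jj}-J_{jj^*}$. For $l\ne j$ we have $d_{lj^*}\le2d_{jl}$, and hence

$$\|A_j-(J_{jj}-J_{jl})\|\le Cd_{jl}^{\alpha-1},\qquad\|A_j-A_l\|\le Cd_{jl}^{\alpha-1}.\tag{A.4}$$

For $\pi=(j\,l)$, neuron $j$ of $f(\pi z')$ equals $f_l$. Taylor expansion at $z'$ and (A.4) therefore give

$$|f_l-f_j-A_j(z_l'-z_j')|\le Cd_{jl}^{\alpha}.$$

Also $|f_j|+\|A_j\|\le C$. These are the hypotheses of Whitney's extension theorem [13, Chapter VI, Theorem 4], whose constant does not depend on the set of points. It provides $\psi$ with $\psi(z_j')=f_j$ and $D\psi(z_j')=A_j$, such that $D\psi$ is bounded by $C$ and is $(\alpha-1)$-Hölder with constant $C$.

Put $E=J-\operatorname{diag}(A_1,\dots,A_q)$. Expand $f$ and $\psi$ at $z'$, and use $\sum_j|w_j-z_j'|^{2\alpha}\le|w-z'|^{2\alpha}$. This gives

$$|f(w)-\psi(w)-E(w-z')|\le C|w-z'|^\alpha\qquad(w\in B_R).\tag{A.5}$$

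Fix a unit vector $u$, and put $\phi=E^\top u$, so that $|\phi|\le C$. By (A.2) and (A.5), it remains to show that $\langle\phi,z-z'\rangle\le C\eta^\alpha$.

*Step 2: two properties of $\phi$.* We claim that, for every $\pi$ and with $\rho=|\pi z'-z'|$,

$$|\langle\phi,\pi z'-z'\rangle|\le C_0\rho^\alpha,\qquad|\pi\phi-\phi|\le C_0\rho^{\alpha-1}.\tag{A.6}$$

The first inequality is (A.5) at $w=\pi z'$, where $f(w)=\psi(w)$.

For the second, suppose first that $\pi$ is a product of disjoint transpositions. Let $\bar J$ be the average of the conjugates of $J$ over the group that these transpositions generate. Every element of this group moves $z'$ by at most $\rho$, so (A.3) gives $\|\bar J-J\|\le C\rho^{\alpha-1}$.

For one of the transpositions $(j\,l)$, let $U_{jl}\cong\mathbb R^r$ be its $(-1)$-eigenspace. The matrix $\bar J$ commutes with $(j\,l)$, so it preserves $U_{jl}$. Every group element acts on $U_{jl}$ as $\pm I$. Hence $\bar J$ acts there as the compression of $J$, which is

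$$\tfrac12(J_{jj}+J_{ll}-J_{jl}-J_{lj}).$$

By (A.4), this matrix is within $C\rho^{\alpha-1}$ of both $A_j$ and $A_l$. Thus $\bar J-\operatorname{diag}(A_1,\dots,A_q)$ has norm at most $C\rho^{\alpha-1}$ on $U_{jl}$, and maps it to vectors supported on $\{j,l\}$. These supports are disjoint, and the spaces $U_{jl}$ span the range of $\pi-I$. Therefore $\|E(\pi-I)\|\le C\rho^{\alpha-1}$. Transposing gives the claim for such $\pi$.

For a general $\pi$, split the edges of its cycles into three matchings. Each matching defines a product of disjoint transpositions that moves $z'$ by at most $\sqrt2\rho$. Summing the three squared bounds proves (A.6).

*Step 3: $\phi$ is close to a smooth gradient field.* This step is a quantitative analogue of the gradient structure of derivatives on Wasserstein space [5].

Set $v=\eta^{2-\alpha}\phi/(8C_0)$, so that $|v|\le C$. Choose $\pi$ such that $\pi(z'+v)$ is aligned with $z'-v$. Let $\rho=|\pi z'-z'|=|\pi^{-1}z'-z'|$. Then

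$$\begin{aligned}0&\le\langle(\pi-I)(z'+v),z'-v\rangle\\&=-\tfrac12\rho^2+\tfrac12|\pi v-v|^2+\langle v,\pi^{-1}z'-z'\rangle-\langle v,\pi z'-z'\rangle.\end{aligned}$$

If $\rho>\eta$, then (A.6) bounds the right side by $(-\frac12+\frac1{128}+\frac14)\rho^2<0$. So $\rho\le\eta$, and (A.6) gives $|\pi v-v|\le\eta$.

Consequently the midpoint of the two aligned vectors is within $\eta$ of $z'$, and their half-difference is within $\eta$ of $v$. Lemma A.1 provides $\Phi$ with 1-Lipschitz gradient and $|\nabla\Phi(z')-v|\le2\eta$. By (A.1), $\sqrt q|\nabla\Phi(0)|\le C$. Hence

$$\langle v,z-z'\rangle\le2\eta|z-z'|+\sum_j\big(\Phi(z_j)-\Phi(z_j')\big)+\tfrac12|z-z'|^2\le C\eta^2.$$

This gives $\langle\phi,z-z'\rangle\le C\eta^\alpha$ and completes the proof. □

### A.2. Proof of Theorem 3.1

For a layer with $q$ neurons, put $\tau=q^{-1/2}$ and $\mathcal D=\{1,\frac12,\frac14,\dots\}\cap[\tau,1]$. Fix $\delta\in(0,1]$, and let

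$$\Lambda_\delta^2=\delta^{2-m/2}\log(2/\delta).$$

We first bound $\zeta$ by a Euclidean distance.

**Lemma A.2.** *For $R\ge1$ there is a map $\Psi$ from $\mathbb R^r$ to a finite-dimensional Euclidean space, with $\Psi(0)=0$, that is $Ca\Lambda_\delta$-Lipschitz on $B_{aR}$ for each $a\in\mathcal D$ and satisfies*

$$\zeta(z,z')\le C\sqrt{\log(2q)}\,\Big|\sum_j\Psi(z_j)-\sum_j\Psi(z_j')\Big|+C\delta\qquad(z,z'\in B_R).$$

*Proof.* Fix a smooth function $\chi$ that equals 1 on $B_R$ and is supported in $B_{2R}$. For $a\in\mathcal D$ put $\chi_a(t)=\chi(t/a)-\chi(2t/a)$, omitting the second term for the smallest $a$. These functions sum to 1 on $B_R$, and their supports have bounded overlap. On the support of $\chi_a$ we have $a\le C(|t|+\tau)$.

Let $\Phi$ be a test function for $\zeta$, and put $\Phi_0(t)=\Phi(t)-\Phi(0)-\langle\nabla\Phi(0),t\rangle$. The function $u\mapsto a^{-2}\Phi_0(au)\chi(u/2)$ has $C^{1,1}$ norm at most $C$. View it on the torus of side $10R$, with characters $e_\nu$, $\nu\in\mathbb Z^r$.

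Convolve this function with a product of Jackson kernels. That kernel is an even, non-negative trigonometric polynomial of degree at most $C\delta^{-1/2}$, with mass 1 and second moment at most $C\delta$. We obtain a polynomial $Q_a=\sum_{|\nu|\le C\delta^{-1/2}}c_{a,\nu}e_\nu$ with uniform error at most $C\delta$. Parseval's identity gives $\sum_\nu(1+|\nu|)^4|c_{a,\nu}|^2\le C$. On $B_R$,

$$\Big|\Phi_0(t)-\sum_aa^2\chi_a(t)Q_a(t/a)\Big|\le C\delta(|t|^2+\tau^2).$$

Summed over the neurons of $z$ or $z'$, this error is at most $C\delta$.

Let the coordinates of $\Psi(t)$ be $\tau t$ and the real and imaginary parts of

$$a^2\chi_a(t)e_\nu(t/a)(1+|\nu|)^{-2},\qquad a\in\mathcal D,\quad|\nu|\le C\delta^{-1/2},$$

with their values at zero subtracted. Since $|\mathcal D|\le C\log(2q)$, the bound on $\zeta$ follows from the Cauchy–Schwarz inequality. Finally,

$$\|D\Psi(t)\|^2\le C(|t|+\tau)^2\sum_{|\nu|\le C\delta^{-1/2}}(1+|\nu|)^{-2}.$$

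The sum is $O(1)$ for $r=1$, $O(\log(2/\delta))$ for $r=2$, and $O(\delta^{1-r/2})$ for $r\ge3$. In each case it is at most $C\Lambda_\delta^2$. □

For a class $\mathcal H$ of maps from $\{1,\dots,n\}$ to a Euclidean space, define

$$w(\mathcal H)=\mathbb E\sup_{h\in\mathcal H,\ |v|\le1}n^{-1/2}\sum_i\xi_i\langle v,h(i)\rangle.$$

Here and below the $\xi_i$ are independent standard Gaussian variables, or vectors of the appropriate dimension. The next lemma adapts the usual peeling argument [6, 8, 10].

**Lemma A.3.** *Let the maps in $\mathcal H$ take values in $B_R$, where $R\ge1$. Let $\mathcal Z$ consist of all maps $Wh$, where $h\in\mathcal H$, $W$ has $rq$ rows, and $\|W\|_F\le1$. Put $\bar w=w(\mathcal H)+\sqrt{\log\log(16q)}$.*

(a) *With $\Psi$ as in Lemma A.2,*

$$\mathbb E\sup_{z\in\mathcal Z}n^{-1/2}\sum_i\Big\langle\xi_i,\sum_j\Psi(z_j(i))\Big\rangle\le C\Lambda_\delta\bar w.$$

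(b) *If $\psi_1,\dots,\psi_n$ are $C$-Lipschitz maps of $\mathbb R^r$ with $|\psi_i(0)|\le C\tau$, then the class $\mathcal H'=\{i\mapsto\psi_i(z(i)):z\in\mathcal Z\}$ satisfies $w(\mathcal H')\le C\bar w$.*

*Proof.* Let $\mathcal T$ consist of the maps $Vh$, where $h\in\mathcal H$, $V$ has $r$ rows, and $\|V\|_F\le1$. For any 1-Lipschitz maps $F_{a,i}$ from $B_R$ to a Euclidean space, with $F_{a,i}(0)=0$, we claim that

$$\mathbb E\max_{a\in\mathcal D}\sup_{t\in\mathcal T}\Big|n^{-1/2}\sum_i\langle\xi_i,F_{a,i}(t(i))\rangle\Big|\le C\bar w.\tag{A.7}$$

Fix $a$ and a sign. Sudakov–Fernique comparison [16, Theorem 7.2.11] with the process $n^{-1/2}\sum_i\langle\xi_i,t(i)\rangle$ bounds the expected supremum by $rw(\mathcal H)$. This supremum is an $R$-Lipschitz function of the Gaussian variables. By Gaussian concentration, maximizing over $a$ and the sign adds at most $CR\sqrt{\log(2|\mathcal D|)}$. This proves (A.7).

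Let $W_j$ be the block of $W$ belonging to neuron $j$, and let $a_j$ be the least element of $\mathcal D$ with $a_j\ge\|W_j\|_F$. Then $z_j=a_jt_j$ with $t_j\in\mathcal T$, and $\sum_ja_j^2\le8$.

Part (a) follows by taking $F_{a,i}(t)=\Psi(at)/(Ca^2\Lambda_\delta)$.

For part (b), apply (A.7) to each coordinate of $(\psi_i(at)-\psi_i(0))/(Ca)$, and use $\sum_j|v_j|a_j\le\sqrt8$ for $|v|\le1$. The terms $\psi_i(0)$ contribute at most $C$, because $\sum_j|v_j|\le\sqrt q$. □

*Proof of Theorem 3.1.* We work layer by layer, as in [1], but approximate by classes of small Gaussian width in place of single functions. Let $h^l(i)$ be the output of hidden layer $l$ at $x_i$, with $h^0(i)=x_i$. These vectors have norm at most $C$.

We claim that, for each $l\le L$, there is a family of classes $\mathcal H$ with the following properties.

1. The family has at most $\exp(C\ell_P\Lambda_\delta^2/\delta^2)$ members.
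2. Each member takes values in $B_C$ and has $w(\mathcal H)\le C\sqrt{\log\log(16P)}$.
3. For every network in $\mathcal G$, some member contains a map $h$ with $\|h^l-h\|_n\le C\delta^{\alpha/2}$.

For $l=0$, take the single class $\{h^0\}$, which has $w\le1$.

Suppose the claim holds for $l<L$. Fix a member $\mathcal H$, and form $\mathcal Z$ as in Lemma A.3. By Sudakov's inequality [16, Theorem 7.4.1], a Euclidean set of Gaussian width $b$ has an internal $t$-net of log-cardinality at most $Cb^2/t^2$. Apply this with $t=\delta/\sqrt{\log(2q)}$ to the vectors

$$n^{-1/2}\Big(\sum_j\Psi(z_j(i))\Big)_{i\le n},\qquad z\in\mathcal Z.$$

Lemmas A.2 and A.3(a) give a set $\mathcal Z_0\subseteq\mathcal Z$ with $\log|\mathcal Z_0|\le C\ell_P\Lambda_\delta^2/\delta^2$, such that each $z\in\mathcal Z$ has some $z'\in\mathcal Z_0$ with

$$\frac1n\sum_i\zeta(z(i),z'(i))^2\le C\delta^2.\tag{A.8}$$

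For each $z'\in\mathcal Z_0$, let $\psi_i$ be the map given by Proposition 2.1 for $f^{l+1}$ at $z'(i)$, and form the class $\mathcal H'$ of Lemma A.3(b). Taken over all $\mathcal H$ and $z'$, these classes have properties 1 and 2.

For property 3, choose $h$ close to $h^l$, put $z=W^lh$, and choose $z'$ as in (A.8). Then

$$|h^{l+1}(i)-\psi_i(z(i))|\le C|h^l(i)-h(i)|+C\zeta(z(i),z'(i))^{\alpha/2}.$$

Since $\alpha\le2$, Jensen's inequality bounds the empirical norm of the right side by $C\delta^{\alpha/2}$. The claim follows.

For each class at level $L$, Sudakov's inequality covers $\{\langle v,h\rangle:|v|\le1,\ h\in\mathcal H\}$ at radius $\delta^{\alpha/2}$ with log-cardinality at most $C\ell_P\delta^{-\alpha}$. Hence

$$\log N(C\delta^{\alpha/2})\le C\ell_P\,\delta^{-m/2}\log(2/\delta).$$

Choosing $\delta$ with $C\delta^{\alpha/2}=\eta$ proves the theorem. □

### A.3. Proofs of Theorem 3.2 and Corollary 3.1

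*Part (i).* The class $\mathcal G$ is bounded by $C$ on $B_1$. With probability at least $1-1/(2n)$, we also have $n^{-1}\sum_i\epsilon_i^2\le C$. Put $\eta_0=(\ell_P\log^3(2n)/n)^{\alpha/m}$. If $\eta_0\ge1$, the Cauchy–Schwarz inequality gives $Z_n\le C\eta_0$.

Otherwise, apply Dudley's tail bound [16, Theorem 8.1.6] to an $\eta_0$-net, and use Cauchy–Schwarz for the remainder. With probability at least $1-1/n$,

$$Z_n\le C\eta_0+\frac C{\sqrt n}\int_{\eta_0/2}^{C}\sqrt{\log N(\eta)}\,d\eta+C\sqrt{\frac{\log(2n)}n}.$$

Since $m\ge2\alpha$, Theorem 3.1 bounds the integral by $C\sqrt{\ell_P\log^3(2n)}\,\eta_0^{1-m/(2\alpha)}=C\sqrt n\,\eta_0$. Thus $Z_n\le C\eta_0$, and (2.2) gives the oracle inequality.

*Part (ii).* Let $\eta=(\ell_P\log(2n)/n)^{\alpha/(2\alpha+m)}$. We may assume $\eta\le1$. Take a minimal $\eta$-net, and let $g_0$ be its element closest to $g_*$. By a union bound, with probability at least $1-1/n$ every $g$ in the net satisfies

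$$\Big|\frac1n\sum_i\epsilon_i(g-g_0)(x_i)\Big|\le C\sqrt{\frac{\log(2nN(\eta))}n}\,\|g-g_0\|_n\le C\eta\|g-g_0\|_n.$$

Comparing $\tilde g$ with $g_0$ gives $\operatorname{err}^2(\tilde g)\le\eta^2+C\eta(\operatorname{err}(\tilde g)+\eta)$. Hence $\operatorname{err}^2(\tilde g)\le C\eta^2$. □

*Proof of Corollary 3.1.* On the event $Z_n\le\lambda_n$, inequality (2.2) gives $\hat\kappa\le3\kappa_*$ and $\operatorname{err}^2(\hat\kappa\hat g)\le3\kappa_*\lambda_n$. So $\hat\kappa\hat g-g_*$ belongs to the class $3\kappa_*\mathcal G-g_*$, which is bounded by $C\kappa_*$.

The entropy integral above also bounds the Rademacher complexity of $\mathcal G$ by $C\lambda_n$. Symmetrization, contraction and the bounded differences inequality now give, with probability at least $1-1/n$,

$$\sup_{h\in3\kappa_*\mathcal G-g_*}\big(\mathbb Eh(x)^2-\|h\|_n^2\big)\le C\kappa_*^2\lambda_n.$$

The excess risk equals $\mathbb Eh(x)^2$ at $h=\hat\kappa\hat g-g_*$, which proves the corollary. □

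### A.4. Proof of Theorem 3.3

Following the strategy of [4, 8], we separate the pre-activations that carry different labels and then fit an activation to them. The new difficulty is that the separation must survive every permutation of the neurons.

**Lemma A.4.** *For $n\ge3$, there are positive integers $q,T$, numbers $B,\nu>0$, vectors $u_1,\dots,u_n$, and matrices $V_{\sigma,j}$ with $r$ rows, indexed by $\sigma\in\{0,1\}^n$ and $j\le q$, with the following properties.*

(a) *We have $|u_i|\le B$, $\|V_{\sigma,j}\|_F\le T/B$ and $q\dim(u_i)\le Cn^2$.*

(b) *The multisets $S(\sigma,i)=\{\pm V_{\sigma,j}u_i:j\le q\}$, of size $2q$, lie in $\mathbb Z^r$. If $\sigma_i\ne\sigma'_{i'}$, then every bijection from $S(\sigma,i)$ to $S(\sigma',i')$ moves at least $\nu q$ points.*

(c) *We have $\sqrt\nu/T\ge c\,n^{-1/m}/\log n$.*

*Proof. The case $r\le2$.* Only the first row of each matrix will be nonzero. Let $s$ be the least even integer with $N=2^s\ge n$, and put $q=N^{3/2}$. Identify the indices $i$ with distinct points $b\in\{0,1\}^s$, and extend $\sigma$ by zero to the whole cube. Put $u_b=(1,b)$.

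The Walsh coefficients $c_w=\sum_b\sigma_b(-1)^{\langle w,b\rangle}$, $w\in\{0,1\}^s$, are integers. Fourier inversion and Parseval's identity give

$$\sum_wc_w(-1)^{\langle w,b\rangle}=N\sigma_b,\qquad\sum_w|c_w|\le q.$$

Take $|c_w|$ copies of the row $(0,w)$ if $c_w>0$, and of the row $(1,w)$ if $c_w<0$. Their total number is even, because $\sum_wc_w=N\sigma_0$. Complete the list to $q$ rows using equally many copies of $(0,0)$ and $(1,0)$.

The first coordinates of the $V_{\sigma,j}u_b$ then contain $N\sigma_b$ more even numbers than odd ones. So exactly $q+N\sigma_b$ points of $S(\sigma,b)$ have even first coordinate. The lemma holds with $\nu=N^{-1/2}$, $B=\sqrt{s+1}$ and $T=s+1$.

*The case $r\ge3$.* Let $K\ge2$ be the least integer with $K^2\lfloor K^r/8\rfloor\ge n$, so that $K\le Cn^{1/(r+2)}$. Put $q=K^r$, $N=\lfloor q/8\rfloor$ and $s=\lceil\log_2N\rceil+1$. Identify the indices $i$ with distinct pairs $(a,b)$, where $a\le K^2$ and $b\le N$, and extend $\sigma$ by zero. Put

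$$u_{a,b}=(1,e_a,\operatorname{bin}(b)),$$

where $e_a$ is a coordinate vector and $\operatorname{bin}(b)\in\{0,1\}^s$ is the binary expansion of $b$.

The Varshamov–Gilbert bound [15, Lemma 2.9] provides a code $\{0,1\}^N\to\{0,1\}^q$ with minimum Hamming distance at least $q/8$. Let $\omega^a$ be the codeword of $(\sigma_{a,b})_{b\le N}$. Index the neurons by $j\in\{1,\dots,K\}^r$. Choose a map $\iota$ from the neurons to $\{1,\dots,s\}$ that takes each value at least $\lfloor q/s\rfloor$ times. Define the matrices by

$$V_{\sigma,j}u_{a,b}=4j+\big(\omega^a_j+2\operatorname{bin}(b)_{\iota(j)}\big)e_1,$$

reading their columns off the three terms. Then $\|V_{\sigma,j}\|_F\le CK$.

Different neurons use disjoint sets of lattice points, and these sets are also disjoint from all their negatives. If two labels differ, then either the codewords differ or the indices $b$ differ. In both cases at least $q/(8s)$ neurons occupy different points. The lemma holds with $\nu=1/(8s)$, $B=\sqrt{s+2}$ and an integer $T\le CK\sqrt s$. □

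*Proof of part (i).*

*Step 1: the first layer.* Put $x_i=(1,u_i/B)/\sqrt2\in B_1$. Use $4q$ neurons. The first $2q$ have the weight blocks

$$\frac{\sqrt2}{T\sqrt{8qr}}\,\big(T\mathbf 1_r,\ \pm BV_{\sigma,j}\big),\qquad j\le q,$$

and the other $2q$ have zero weights. The resulting matrix $W_\sigma$ satisfies $\|W_\sigma\|_F\le1$.

Let $e$ be the unit vector of $\mathbb R^{4qr}$ with equal positive entries. Every point $z=W_\sigma x_i$ has non-negative entries and satisfies

$$|z|\le1,\qquad\langle z,e\rangle=c_0:=8^{-1/2}.$$

The least number of points moved by a bijection between two multisets is half the $\ell_1$-distance between their multiplicities. It is unchanged by a common translation or by adding common points. Thus Lemma A.4(b) shows that points $z$ with different labels are at distance at least $\sqrt\nu/(T\sqrt{8r})$, even after arbitrary permutations.

We can recover $z$ from $\theta=z/|z|$ as $c_0\theta/\langle\theta,e\rangle$. This map is Lipschitz on the part of the sphere where $\langle\theta,e\rangle\ge c_0$. Let $\mathcal S_0$ and $\mathcal S_1$ consist of all permutations of the directions $\theta$ with labels 0 and 1, respectively. By Lemma A.4(c), their distance is at least

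$$\rho=c\,n^{-1/m}/\log n\le1.$$

*Step 2: a symmetric separating function.* We use the theorem of Lasry and Lions [7]. If $u$ is bounded and 1-Lipschitz on a Hilbert space, then

$$u_t(\theta)=\sup_a\inf_b\Big\{u(b)+\frac{|a-b|^2}{2t}-\frac{|a-\theta|^2}t\Big\}$$

is 1-Lipschitz, lies within $t$ of $u$, and has a $(C/t)$-Lipschitz gradient, with $C$ absolute. The formula preserves invariance under isometries.

Take $u=\min\{1,\operatorname{dist}(\cdot,\mathcal S_0)\}$ and $t=\rho/4$. Compose $u_t/\rho$ with a fixed smooth step from 0 to 1 on $[\frac14,\frac34]$. This gives a permutation-invariant function $H$ with values in $[0,1]$, equal to 0 on $\mathcal S_0$ and to 1 on $\mathcal S_1$. Its gradient is bounded by $C/\rho$ and is $(C/\rho^2)$-Lipschitz. Hence $\rho^\alpha H$ has bounded gradient, and

$$\rho^\alpha|\nabla H(\theta)-\nabla H(\theta')|\le C\min\{\rho^{\alpha-1},\rho^{\alpha-2}|\theta-\theta'|\}\le C|\theta-\theta'|^{\alpha-1}.$$

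*Step 3: the activation.* Fix a smooth positive function $\varpi$ on $\mathbb R$ with $\varpi(t)=t^{k-1}$ for $t\ge c_0$. Set $f^1(0)=0$ and

$$f^1(z)=|z|^k\,\varpi(\langle\theta,e\rangle)\big(\theta+\rho^\alpha H(\theta)\langle\theta,e\rangle e\big),\qquad\theta=z/|z|.$$

This map is $r$-equivariant and has degree $k$. It vanishes only at zero, since $\langle f^1(z),z\rangle>0$ for $z\ne0$.

Step 2 and the chain rule give dimension-free bounds on the annulus $\frac12\le|z|\le2$. By homogeneity, $\|Df^1(z)\|\le C|z|^{k-1}$. For $\alpha>1$ and $|z-z'|\le|z|/2$, they also give

$$\|Df^1(z)-Df^1(z')\|\le C|z|^{k-\alpha}|z-z'|^{\alpha-1}.$$

When $|z'|\le|z|<2|z-z'|$, the same inequality follows from the bound on $Df^1$. Since $k\ge\alpha$, Assumption 2.1 holds with $M$ depending only on $k$.

*Step 4: the output.* At $z=W_\sigma x_i$ we have

$$f^1(z)=c_0^{k-1}(z+c_0\rho^\alpha\sigma_ie).$$

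Let $e'$ be obtained from $e$ by reversing the signs on the neurons with zero weights. Then

$$\langle f^1(z),e\rangle=c_0^k(1+\rho^\alpha\sigma_i),\qquad\langle f^1(z),e'\rangle=c_0^k.$$

Pass these two numbers through the remaining $L-1$ hidden layers, using two neurons per layer and the coordinatewise activation $|t|^k$. Output their difference, which is

$$c_0^{k^L}\big((1+\rho^\alpha)^{k^{L-1}}-1\big)\sigma_i.$$

Every weight matrix has Frobenius norm at most $\sqrt2$. Dividing all of them by $\sqrt{2(L+1)}$ puts the network in $\mathcal G$ and multiplies the output by a constant. The coefficient of $\sigma_i$ is then at least $c\rho^\alpha$, and shrinking the last layer makes it equal to $\gamma_n$. Finally, $P\le Cn^2$ by Lemma A.4(a). □

*Proof of part (ii).* Suppose first that $\lambda\le\gamma_n/4$. Use the inputs of part (i) and $g_*=0$. At scale $\kappa=1/(2\gamma_n)$, some network takes the values $\frac12\mathbf 1\{\epsilon_i>0\}$. By the law of large numbers, its objective is at most

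$$1-\frac1{\sqrt{2\pi}}+\frac18+\frac18+o_{\mathbb P}(1)<0.86+o_{\mathbb P}(1).$$

The residual norm of every minimizer is therefore at most $\sqrt{0.86}+o_{\mathbb P}(1)$, while the empirical norm of the responses tends to 1. Hence $\operatorname{err}(\hat\kappa\hat g)\ge0.05$ with probability tending to one.

Now suppose that $\lambda>\gamma_n/4$. Use $n'=\lfloor c_1\gamma_nn\rfloor$ copies of $x_1$, and set the other inputs to zero. Note that $n'\to\infty$. Outputting only the second number in Step 4 gives $g_*\in\mathcal G$ with $g_*(x_1)=c_2$, a positive constant. Let $\bar y$ be the mean response at $x_1$.

All networks vanish at zero, and $|g(x_1)|\le C$ on $\mathcal G$. So the objective at $(\kappa,g)$ exceeds its value at $\kappa=0$ by at least

$$\kappa\big(\lambda-2Cc_1\gamma_n|\bar y|\big).$$

Since $\bar y\to c_2$ in probability, a small $c_1$ makes this positive for all $\kappa>0$, with probability tending to one. Then $\hat\kappa=0$, and the squared error is $c_2^2n'/n\ge c\gamma_n$. □

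*Proof of part (iii).* Apply part (i) with $N=\lceil n^{m/(2\alpha+m)}\rceil$ points. Repeat each point $\lfloor n/N\rfloor$ times, and set the remaining inputs to zero. Taking $c\le1$ in the definition of $\gamma_N$, we have $\gamma_N^2n/N\le1$.

Draw $\sigma$ uniformly from $\{0,1\}^N$, and let $g_*$ take the values $\gamma_N\sigma_i$. Round any estimator to this cube. Given the data, the coordinates of $\sigma$ are independent. The number of wrong coordinates is therefore stochastically at least that of the coordinatewise likelihood ratio test.

The latter number is binomial, with $N$ trials and success probability at least $\mathbb P(\xi_1>\frac12)>0.3$. For large $N$, there are thus at least $N/4$ errors with probability at least $1/2$. Each error contributes at least $\lfloor n/N\rfloor\gamma_N^2/(4n)$ to the squared prediction error. Hence, for some $\sigma$,

$$\operatorname{err}^2(\tilde g)\ge c\gamma_N^2\ge c\,n^{-2\alpha/(2\alpha+m)}(\log n)^{-2\alpha}$$

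with probability at least $1/2$. □
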